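# Exact Worst-Case Bounds for Full Strong-Branching on Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Dubey, Molinaro and Shah proved that full strong-branching solves vertex cover with a branch-and-bound tree of at most $4\cdot 4^{\Gamma}+O(n)$ nodes, where $\Gamma$ is the additive integrality gap. For the same algorithm, and for arbitrary positive integer weights, we replace $4^\Gamma$ by two quantities that are never larger and can be exponentially smaller. Both are attained for all values of their parameters. The first depends on the stability number $\alpha$ and is at most $(1+2\Gamma/\alpha)^{\alpha}$. For unweighted graphs it gives trees of size $O(4^{n/5})=O(1.32^n)$, and no variable selection rule has a better worst case. The second depends on the matching number. On graphs with a perfect matching it lowers the base from $4$ to $1+\sqrt5$. For unweighted graphs, a polynomial-time rule for breaking ties between scores lowers this base to $3$, which is again optimal among all variable selection rules.

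## 1 Introduction

Branch-and-bound [12] solves a binary program by repeatedly splitting a subproblem according to $x_v=0$ or $x_v=1$, and using linear programming (LP) bounds to discard subproblems. The size of the resulting tree depends heavily on how the variable $x_v$ is chosen.

**Strong-branching.** Full strong-branching [2], or strong-branching for short, tries every fractional variable $x_v$. It records the increases $\Delta_v^-$ and $\Delta_v^+$ of the LP value caused by setting $x_v$ to $0$ and to $1$. With the product score [1], it then branches on a variable that maximizes $\Delta_v^-\Delta_v^+$. The rule produces small trees in practice, but few guarantees are known for it.

**Known results for vertex cover.** Dey, Dubey, Molinaro and Shah [6, Theorem 1] showed that on unweighted vertex cover, strong-branching builds a tree with at most
$$2^{2\Gamma+2}+O(n)\tag{1}$$
nodes, where $\Gamma$ is the additive integrality gap. On disjoint triangles every tree has at least $2^{2\Gamma+1}-1$ nodes [3], so the base cannot be lowered in a bound that depends on $\Gamma$ alone. Later work has studied the non-monotonicity of strong-branching [18] and its sensitivity to perturbed scores [5]. To our knowledge, (1) has remained the best bound for vertex cover.

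Specialized algorithms are faster. Up to polynomial factors, they take time $2.3146^{\Gamma}$ [13], $1.25284^{\mathrm{OPT}}$ [10], or $3^k$ for the parameter $k$ of Section 2.2 [9]. They rely on reductions that rewrite the graph, and the lower bounds below show that no branch-and-bound tree for the standard formulation can match them. Our results concern tree size and do not improve these running times.

### 1.1 Our contributions

The proof of (1) uses only that both children of a node gain at least $\frac12$. It does not use that the score is maximized, and in terms of $n$ it gives only the trivial bound $O(2^n)$. We determine exactly what maximizing the score achieves in the worst case.

- **Stability number.** We find the worst case for every value of $\Gamma$ and of the stability number. On the extremal instances no tree does better, so strong-branching is a worst-case optimal rule.
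- **Matching number.** We find the worst case for every value of $\Gamma$ and of $h=\mathrm{OPT}-\nu$, where $\nu$ is the matching number. The improvement over (1) is exponential in the distance of $\mathrm{OPT}$ from the Lovász–Plummer lower bound.
- **Tie-breaking.** For this second pair of parameters, the way ties between scores are broken changes the base of the exponential. We give a polynomial-time tie-breaking rule that is worst-case optimal on unweighted graphs.

Table 1 lists the consequences for three standard parameters.

| Parameter | Implied by (1) | This paper | Worst case of the best tree |
|---|---|---|---|
| $n$ | $2^n$ | $4^{n/5}<1.32^n$ | $4^{n/5}$ |
| $\mathrm{OPT}$ | $2^{\mathrm{OPT}}$ | $3^{\mathrm{OPT}/3}<1.443^{\mathrm{OPT}}$ | $3^{\mathrm{OPT}/3}$ |
| $h$ | $4^h$ | $(1+\sqrt5)^h$; $3^h$ with tie-breaking | $3^h$ |

*Table 1: Tree sizes on unweighted graphs, up to a constant factor and an additive $O(n)$.*

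Section 2 states the results. Section 3 proves the upper bounds, and Section 4 gives the extremal instances.

## 2 Main results

**Definition 1 (Vertex cover).** An instance consists of a graph $G=(V,E)$ on $n$ vertices and positive integer weights $w_v$. It is the integer program
$$\min\Big\{\sum_{v\in V}w_vx_v \;:\; x_u+x_v\ge1\ \ (uv\in E),\ \ x\in\{0,1\}^V\Big\}.$$
We write $\mathrm{OPT}$ for its value, $\mathrm{LP}$ for the value of its relaxation over $[0,1]^V$, and $\Gamma=\mathrm{OPT}-\mathrm{LP}$. The instance is *unweighted* if all $w_v=1$.

We analyze the same algorithm as [6]. Let $z(N)$ be the LP value at node $N$.

- A node is pruned if it is infeasible, if the LP solver returns an integral point, or if $z(N)$ is at least the value of a known integral solution.
- The next node is an open node of smallest LP value, and among those one of largest depth.
- The branching variable is a fractional variable maximizing $\Delta_v^-\Delta_v^+$, with $0\cdot\infty=0$.

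The LP solver may return any optimal solution, and all remaining ties are arbitrary. We write $\mathcal T_S$ for any tree that can arise in this way, and $|\mathcal T_S|$ for its number of nodes.

Every tree $\mathcal T$ that solves the instance branches at each of its nodes with $z(N)<\mathrm{OPT}$. Let $\ell(\mathcal T)$ be the number of leaves left when each path from the root is cut at its first node with $z(N)\ge \mathrm{OPT}$. Then $|\mathcal T|\ge2\ell(\mathcal T)-1$. For strong-branching there is a converse.

**Proposition 1.** *For every instance, $|\mathcal T_S|\le4\ell(\mathcal T_S)+2n$.*

Thus (1) corresponds to $\ell(\mathcal T_S)\le4^\Gamma$. The bounds below are exact for $\ell$.

### 2.1 Strong-branching and the stability number

For integers $g\ge0$ and $a\ge1$, let
$$\Pi(g,a)=\max\Big\{\prod_{i=1}^a(1+g_i)\;:\;g_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^a g_i=g\Big\}.$$
Set $\Pi(g,a)=1$ if $g\le 0$ or $a=0$. The function $\Pi$ is nondecreasing in both arguments, and the maximum is attained when the $g_i$ differ by at most one.

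**Theorem 1.** *Let $\alpha$ be the largest cardinality of a stable set of $G$. For every instance,*
$$\ell(\mathcal T_S)\le\Pi(2\Gamma,\alpha)\le\min\big\{4^\Gamma,\ (1+2\Gamma/\alpha)^{\alpha}\big\}.$$

If $2\Gamma\ge\alpha$, then $\Pi(2\Gamma,\alpha)\le4^\Gamma(3/4)^{2\Gamma-\alpha}$. So the improvement over (1) is exponential in $2\Gamma-\alpha$.

**Corollary 1.** *For every unweighted instance, $\ell(\mathcal T_S)\le\min\{4^{n/5},\,3^{\mathrm{OPT}/3}\}$.*

No rule does better, even if it may branch on integral variables. This follows from an extension of the triangle example of [3].

**Proposition 2.** *Let $G$ be an unweighted disjoint union of cliques of sizes $t_1,\dots,t_a\ge2$. Every tree $\mathcal T$ that solves this instance has $\ell(\mathcal T)\ge\prod_i(t_i-1)$.*

Here $\alpha=a$ and $2\Gamma=\sum_i(t_i-2)$, so Theorem 1 is attained for all values of $\Gamma$ and $\alpha$. Copies of $K_5$ and copies of $K_4$ attain the two bounds of Corollary 1.

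Theorem 1 and Corollary 1 are proved in Section 3.2, and Proposition 2 in Section 4.1.

### 2.2 Strong-branching and the matching number

Theorem 1 gives $4^\Gamma$ when $\alpha\ge2\Gamma$. The next bound improves on this in that range too.

Let $\nu=\nu(G)$ be the largest size of a multiset of edges that covers each vertex $v$ at most $w_v$ times. For unweighted graphs this is the matching number. Define
$$h=\mathrm{OPT}-\nu,\qquad k=\mathrm{OPT}-(2\,\mathrm{LP}-\nu),\qquad\text{so that}\quad h+k=2\Gamma .$$
Both are integers, and $k\le h$ because $\nu\le\mathrm{LP}$.

Also $k\ge0$. For unweighted graphs this is the Lovász–Plummer bound $\mathrm{OPT}\ge2\,\mathrm{LP}-\nu$; see [9, Lemma 1]. The weighted case follows by replacing each vertex $v$ with $w_v$ nonadjacent copies, which preserves $\mathrm{OPT}$, $\mathrm{LP}$ and $\nu$.

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

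**Theorem 2.** *For every instance,*
$$\ell(\mathcal T_S)\le2^{h-1}F_{k+3}\le4^\Gamma(\varphi/2)^k\le(1+\sqrt5)^h .$$

An unweighted graph with a perfect matching has $h=k=\Gamma$. For these graphs the base in (1) drops from $4$ to $1+\sqrt5\approx3.236$. The first inequality of Theorem 2 is exact.

**Proposition 3.** *For all integers $h\ge k\ge0$ there is an unweighted instance with these parameters and maximum degree at most three on which some tree $\mathcal T_S$ has $\ell(\mathcal T_S)=2^{h-1}F_{k+3}$.*

Theorem 2 is proved in Section 3.3, and Proposition 3 in Section 4.2.

### 2.3 An optimal way to break ties

The *kernel* of a feasible node $N$ is the subgraph $H$ induced by the vertices that have value $\frac12$ in every optimal LP solution at $N$. Its *deficiency* is
$$d(N)=w(V(H))-2\nu(H).$$
In the unweighted case, $d(N)$ counts the vertices of $H$ missed by a maximum matching. It can be found with $O(n)$ LPs and one matching computation. Write $N_{v,0}$ and $N_{v,1}$ for the children of $N$ obtained by branching on $x_v$.

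**Theorem 3.** *Consider an unweighted instance. Suppose that, among the variables of maximum score, strong-branching picks one minimizing $d(N_{v,0})+d(N_{v,1})$. Then*
$$\ell(\mathcal T_S)\le2^{h-k}3^k=4^\Gamma(3/4)^k\le3^h .$$

The union of $h-k$ triangles and $k$ copies of $K_4$ has parameters $h$ and $k$. By Proposition 2, every tree for it has $\ell\ge2^{h-k}3^k$. So Theorem 3 is optimal among all rules, for all $h$ and $k$. It is proved in Section 3.4.

## 3 Analysis of strong-branching for vertex cover

### 3.1 Preliminaries and proof of Proposition 1

**Fact 1 ([15]).** *Every extreme point of the LP relaxation lies in $\{0,\frac12,1\}^V$.*

The same holds at every node, since fixing variables to $0$ or $1$ selects a face.

We encode a half-integral point $x$ by the *sign vector* $y=2x-\mathbf 1$. For an induced subgraph $H$ of $G$, let
$$Y(H)=\{y\in\{-1,0,1\}^{V(H)}: y_u+y_v\ge0\ \text{ for all } uv\in E(H)\},\qquad f(y)=\sum_v w_vy_v .$$
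So $y\in Y(H)$ exactly when every neighbor of a vertex with entry $-1$ has entry $1$. A difference in $f$ is twice the corresponding difference in objective value.

Call $H$ *reduced* if $f(y)\ge1$ for every nonzero $y\in Y(H)$. For a stable set $S$, let $\delta(S)$ be its set of neighbors. Let $y[S]\in Y(H)$ be $-1$ on $S$, $1$ on $\delta(S)$, and $0$ elsewhere.

We use three operations familiar from bisubmodular relaxations; compare [11].

- $(y\circ y')_v$ equals $y_v$ if $y_v\ne0$, and $y'_v$ otherwise.
- $(y\wedge y')_v$ equals $y_v$ if $y_v=y'_v$, and $0$ otherwise.
- $(y\setminus y')_v$ equals $0$ if $y_vy'_v=-1$, and $y_v$ otherwise.

**Lemma 1.** *If $y,y'\in Y(H)$, then these three vectors lie in $Y(H)$, and*
$$f(y\circ y')+f(y\wedge y')+f(y\setminus y')=2f(y)+f(y').\tag{2}$$

*Proof.* If $y_v=0$, the three vectors sum to $y'_v$ at $v$. If $y_v\neq0$, they sum to $3y_v$, $2y_v$ or $y_v$ according as $y'_v$ is $y_v$, $0$ or $-y_v$. This proves (2).

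Now let $uv$ be an edge.

- If $(y\circ y')_u=-1$, then either $y_u=-1$ and $y_v=1$, or $y_u=0$, $y_v\ge0$ and $y'_v=1$.
- If $(y\wedge y')_u=-1$, then $y_v=y'_v=1$.
- If $(y\setminus y')_u=-1$, then $y_u=-1$ and $y'_u\le0$, so $y_v=1$ and $y'_v\ge0$.

In each case the vector in question equals $1$ at $v$. ∎

The operations preserve entries on which $y$ and $y'$ agree, so they preserve feasibility at a node. Hence (2) gives
$$f(y^*\circ y)\le f(y)\quad\text{whenever $y^*$ is optimal at $N$ and $y$ is feasible at $N$.}\tag{3}$$

Let $\mathrm{OPT}(N)$ be the best integral value at $N$, and define the integers
$$p_v=2\Delta_v^+,\qquad q_v=2\Delta_v^-,\qquad \gamma(N)=2(\mathrm{OPT}(N)-z(N)).$$
The next lemma restates known persistency properties [6, 16, 17] in the form we need.

**Lemma 2.** *Let $N$ be a feasible node with kernel $H$.*

1. *Some optimal sign vector $y^N$ at $N$ has zero set exactly $V(H)$, and $H$ is reduced.*
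2. *For $v\in V(H)$, the minimum of $f$ over $Y(H)$ is $p_v$ under the constraint $y_v=1$, and $q_v$ under the constraint $y_v=-1$. The minimum over vectors with no zero entry is $\gamma(N)$.*
3. *For $v\in V(H)$, the kernel of $N_{v,1}$ (respectively $N_{v,0}$) is $H[Z]$, where $Z$ is the zero set of some minimizer for $p_v$ (respectively $q_v$). Conversely, if the zero set $Z$ of such a minimizer induces a reduced graph, then $H[Z]$ is that kernel.*

*Proof.* Let $y^N$ be an optimal sign vector of largest support. If $y$ is an optimal sign vector, so is $y^N\circ y$ by (3). Hence $y$ vanishes wherever $y^N$ does. By Fact 1, the zero set of $y^N$ is $V(H)$.

No variable of $H$ is fixed, and all neighbors of $V(H)$ outside $H$ have entry $1$ in $y^N$. So each $y\in Y(H)$, extended by $y^N$ outside $H$, is feasible at $N$ and has $f$-value $f(y^N)+f(y)$. If $y\ne0$, the extension is not optimal, so $f(y)\ge1$. This proves part 1.

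For any sign vector $y$ feasible at $N$, the vector $y^N\circ y$ is the extension of the restriction of $y$ to $H$. By (3) it costs no more than $y$. This proves part 2.

Let $N'$ be a child as in part 3. The vector $y^N\circ y^{N'}$ is optimal at $N'$, and its support contains that of $y^{N'}$. So the two supports are equal, and its restriction to $H$ is the required minimizer.

Conversely, let $y^*$ be the extension of a minimizer with $H[Z]$ reduced. By (3), $y^*\circ y^{N'}$ is optimal at $N'$. So the restriction of $y^{N'}$ to $Z$ has $f$-value $0$ and must vanish. Thus $Z$ is contained in the kernel of $N'$. The reverse inclusion holds because $y^*$ is optimal. ∎

Suppose $H$ is nonempty. Every vertex of $H$ is fractional in the solver's solution and has $p_v,q_v\ge1$. Every other vertex has score $0$, because $y^N$ survives in one child. Therefore *strong-branching picks a vertex $v$ of $H$ that maximizes $p_vq_v$.*

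Define
$$g(N)=2(\mathrm{OPT}-z(N))\le\gamma(N).$$
If $g(N)>0$, then $H$ is nonempty and the algorithm branches at $N$, say on $x_v$. In this case set $\ell(N)=\ell(N_{v,1})+\ell(N_{v,0})$. The two children have $g$-values $g(N)-p_v$ and $g(N)-q_v$. If $g(N)\le0$, set $\ell(N)=1$.

At the root, $g=2\Gamma$ and $\ell=\ell(\mathcal T_S)$. As in [6], induction gives
$$\ell(N)\le2^{g(N)}\qquad\text{if } g(N)\ge0.\tag{4}$$

*Proof of Proposition 1.* Until an optimal solution is found, some open node has value at most $\mathrm{OPT}$. So the algorithm never branches at a node of larger value. There are $\ell(\mathcal T_S)-1$ nodes of smaller value.

Let $N$ be an internal node of value $\mathrm{OPT}$. If its kernel is nonempty, both children have larger value. If its kernel is empty, then $y^N$ is integral and lies in a child of value $\mathrm{OPT}$. In that case every child $N'$ of value $\mathrm{OPT}$ also has an empty kernel, since $y^{N'}\circ y^N$ is integral, feasible at $N'$, and optimal by (3).

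So a node of value $\mathrm{OPT}$ with nonempty kernel has no parent of value $\mathrm{OPT}$. There are at most $\ell(\mathcal T_S)$ such nodes.

Finally, suppose the algorithm branches at a node of value $\mathrm{OPT}$ with empty kernel. All open nodes then have value at least $\mathrm{OPT}$. Either an optimal solution is found and the algorithm stops, or the largest-depth rule selects a child of the same kind. The internal nodes of this kind therefore lie on one path, and there are at most $n$ of them.

In total there are at most $2\ell(\mathcal T_S)-1+n$ internal nodes, which gives the claim. ∎

### 3.2 Proof of Theorem 1 and Corollary 1

The main step is to show that a large gap forces a large score.

**Lemma 3.** *Let $N$ be a feasible node with nonempty kernel $H$, and let $I$ be a maximum weight stable set of $H$. Then $\gamma(N)\le\sum_{v\in I}q_v$.*

*Proof.* Since weights are positive, $I$ is a maximal stable set. So $y^*=y[I]$ has no zero entry, and $f(y^*)=\gamma(N)$.

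For $v\in I$, choose $y^v\in Y(H)$ with $y^v_v=-1$ and $f(y^v)=q_v$. Put $u^v=y^v\wedge y^*$. As $y^*$ has no zero entry, $y^v\setminus y^*=u^v$ as well, and (2) reads
$$f(y^v\circ y^*)+2f(u^v)=2q_v+f(y^*).$$
The vector $y^v\circ y^*$ has no zero entry, so $f(y^v\circ y^*)\ge f(y^*)$. Hence $f(u^v)\le q_v$.

Each $u^v$ agrees with $y^*$ on its own support, and this property is preserved by $\circ$. Two vectors $u,u'\in Y(H)$ with this property satisfy $u\setminus u'=u$. Since $H$ is reduced, (2) gives
$$f(u\circ u')=f(u)+f(u')-f(u\wedge u')\le f(u)+f(u').$$

Let $u$ be the composition of all $u^v$, $v\in I$, in any order. Then $f(u)\le\sum_{v\in I}q_v$. The vector $u$ equals $-1$ on $I$, and therefore $1$ on $\delta(I)=V(H)\setminus I$. So $u=y^*$. ∎

For an unweighted reduced graph, Lemma 3 gives $\alpha\ge n/(2+\max_vq_v)$. Since $q_v\le\deg(v)-1$, this refines the classical bound $\alpha\ge n/(1+\max_v\deg(v))$. It allows an induction like those used to count maximal stable sets [4, 14]. The next lemma adapts that induction to the product score.

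**Lemma 4.** *Let $g,a,p,q$ be positive integers with $pq\ge g/a$. Then*
$$\Pi(g-p,a)+\Pi(g-q,a-1)\le\Pi(g,a).$$

*Proof.* Let $r=\lceil g/a\rceil$, so that $pq\ge r$ and $g\ge r$. Let $m=\Pi(g-r,a-1)$. Deleting a largest part of a balanced partition shows that $\Pi(g,a)=(r+1)m$. Decreasing a largest part by one shows that, for all integers $j,b\ge1$,
$$\frac{\Pi(j,b)}{\Pi(j-1,b)}=1+\frac1{\lceil j/b\rceil}.$$
This has two consequences:
$$\Pi(g-i,a)\le m\,\frac{r^i}{(r+1)^{i-1}}\quad(1\le i\le g),\qquad
\Pi(g-q,a-1)\le m\Big(1+\frac1r\Big)^{r-q}\quad(q\le r).$$
The first holds because $\lceil j/a\rceil\le r$ for $j\le g$. The second is trivial if $a=1$. If $a\ge2$, it holds because $g-r\ge(r-1)(a-1)$, so that $\lceil j/(a-1)\rceil\ge r$ for $j>g-r$.

Let $\sigma$ be the left side of the claimed inequality divided by $m$. We must show $\sigma\le r+1$.

*Case $q\ge r$.* The two terms of $\sigma$ are at most $r$ and $1$.

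*Case $r/2\le q<r$.* Here $p\ge2$ and $r\ge2$, so
$$\sigma\le\frac{r^2}{r+1}+\sqrt e\le r-1+\frac13+\sqrt e<r+1 .$$

*Case $q<r/2$.* Here $p\ge3$ and $r\ge3$, so
$$\sigma\le\frac{r^3}{(r+1)^2}+\Big(1+\frac1r\Big)^{r-1}<\Big(r-2+\frac3{r+1}\Big)+\frac{3r}{r+1}=r+1. \qquad ∎$$

*Proof of Theorem 1.* Let $a(N)$ be the largest cardinality of a stable set in the kernel of $N$. We show by induction on $g(N)$ that
$$\ell(N)\le\Pi(g(N),a(N)).\tag{5}$$
This is clear if $g(N)\le0$. Otherwise, Lemma 3 gives a kernel vertex $u$ with $q_u\ge\gamma(N)/a(N)\ge g(N)/a(N)$. The chosen vertex $v$ maximizes the score, so
$$p_vq_v\ge p_uq_u\ge g(N)/a(N).$$

By Lemma 2, the kernels of both children are induced subgraphs of the kernel of $N$. The kernel of $N_{v,0}$ avoids $v$ and all its neighbors. Thus $a(N_{v,1})\le a(N)$ and $a(N_{v,0})\le a(N)-1$, and Lemma 4 completes the induction.

At the root, (5) gives $\ell(\mathcal T_S)\le\Pi(2\Gamma,\alpha)$. The remaining inequality follows from $1+g_i\le2^{g_i}$ and the AM–GM inequality. ∎

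*Proof of Corollary 1.* Let the root kernel have $n'$ vertices and stability number $a$. If $n'=0$, then $\ell(\mathcal T_S)=1$. Otherwise $2\Gamma=n'-2a$ by Lemma 2. By (5), $\ell(\mathcal T_S)\le\prod_{i=1}^a s_i$ for some positive integers $s_i$ with $\sum_i s_i=n'-a$.

The number $n'-a$ is the vertex cover number of a subgraph of $G$. Hence $\sum_is_i\le\mathrm{OPT}$, and also $\sum_i(s_i+1)\le n$.

It remains to note that $s\le3^{s/3}$ and $s\le4^{(s+1)/5}$ for every positive integer $s$. Both are checked directly for $s\le4$. They extend by induction, since $(s+1)/s\le5/4<4^{1/5}<3^{1/3}$ for $s\ge4$. ∎

### 3.3 Proof of Theorem 2

Branchings with gains $(\frac12,1)$ lead to a Fibonacci recurrence. Lokshtanov et al. [13] secure such gains by first contracting parts of the graph. We show that strong-branching obtains them on the unmodified graph as long as $g(N)$ exceeds the deficiency.

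**Lemma 5.** *If $g(N)>d(N)$, then some vertex $v$ of the kernel has $q_v\ge2$.*

*Proof.* The kernel $H$ is nonempty because $g(N)>0$. Suppose that $q_v=1$ for all its vertices. Since $H$ is reduced, any $y\in Y(H)$ with $f(y)=1$ is supported in a single component.

Fix a component $C$. Among the vectors $y\in Y(H)$ with $f(y)=1$ and support in $C$, choose one of largest support. Such vectors exist, because $q_v=1$ on $C$. We claim that the support is all of $C$.

If not, $C$ has an edge $uv$ with $y_u\ne0$ and $y_v=0$. Then $y_u=1$. Choose $y'\in Y(H)$ with $y'_v=-1$ and $f(y')=1$. Then $y'_u=1$, so both $y\wedge y'$ and $y\setminus y'$ are nonzero at $u$. By (2),
$$1\le f(y\circ y')\le2+1-1-1=1 .$$
The support of $y\circ y'$ lies in $C$ and is larger than that of $y$. This contradiction proves the claim.

Let $c$ be the number of components. Adding the $c$ vectors just found gives a vector with no zero entry, so $g(N)\le\gamma(N)\le c$. Each component has odd weight, since $w(C)\equiv f(y)=1\pmod 2$. Hence $2\nu(H)\le w(V(H))-c$, that is, $c\le d(N)$. So $g(N)\le d(N)$, contrary to the hypothesis. ∎

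**Lemma 6.** *Every feasible node satisfies $d(N)\le2h-g(N)$.*

*Proof.* Let $H$ be the kernel, and let $P$ be the set where $y^N$ equals $1$. Every edge of $G$ meets $P$ or lies in $H$, so $\nu\le w(P)+\nu(H)$. Also $2z(N)=2w(P)+w(V(H))$. Therefore $d(N)\le2z(N)-2\nu=2h-g(N)$. ∎

*Proof of Theorem 2.* If $h=0$, then $k=\Gamma=0$ and all terms equal $1$. Assume $h\ge1$. Define the nondecreasing function
$$B(g)=\begin{cases}1,&g\le0,\\ 2^g,&0< g\le h,\\ B(g-1)+B(g-2),&g>h.\end{cases}$$
We show by induction that $\ell(N)\le B(g(N))$. For $g(N)\le h$ this follows from (4) and the definition of $\ell(N)$.

If $g(N)>h$, then $g(N)>d(N)$ by Lemma 6. By Lemma 5, the chosen vertex $v$ has $p_vq_v\ge2$. So $g$ drops by at least $1$ in one child and by at least $2$ in the other, which completes the induction.

Since $B(h-1)=2^{h-1}F_2$ and $B(h)=2^{h-1}F_3$, we get $B(h+k)=2^{h-1}F_{k+3}$. Induction on $k$ gives $F_{k+3}\le2\varphi^k$. Finally, $2^h\varphi^k=4^\Gamma(\varphi/2)^k$, and this is at most $(2\varphi)^h$ because $k\le h$. ∎

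### 3.4 Proof of Theorem 3

The idea of tracking the matching number along with the LP value is due to Garg and Philip [9]. In this section all weights are $1$, so $p_v=1$ for every kernel vertex. Strong-branching therefore maximizes $q_v$.

Fix a node $N$ with nonempty kernel $H$, and let $d=d(N)$. For a graph $H'$, write $\operatorname{def}(H')=|V(H')|-2\nu(H')$. Call $U\subseteq V(H)$ *loose* if $\nu(H-U)+|U|>\nu(H)$. A single vertex is loose exactly when some maximum matching misses it.

**Lemma 7.** *Let $y\in Y(H)$ have zero set $Z$. Then $\operatorname{def}(H[Z])\le d+f(y)$. If $y$ equals $1$ on a loose set, then $\operatorname{def}(H[Z])\le d+f(y)-2$.*

*Proof.* Let $P$ and $S$ be the sets where $y$ equals $1$ and $-1$, and let $U\subseteq P$. Every edge of $H-U$ outside $H[Z]$ meets $P\setminus U$. So $\nu(H[Z])\ge\nu(H-U)-|P|+|U|$. Substituting $|Z|=|V(H)|-|P|-|S|$ and $f(y)=|P|-|S|$ gives
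$$\operatorname{def}(H[Z])\le d+f(y)-2\big(\nu(H-U)+|U|-\nu(H)\big).$$
Now take $U$ empty or loose. ∎

By Lemma 2, it follows that every $v\in V(H)$ satisfies
$$d(N_{v,1})\le d+1,\qquad d(N_{v,0})\le d+q_v.\tag{6}$$

**Lemma 8.** *If $\max_{u\in V(H)}q_u=2$, then some $v\in V(H)$ has $q_v=2$ and $d(N_{v,0})\le d$.*

*Proof.* By Lemmas 2 and 7, it suffices to find $v$ with $q_v=2$ whose neighborhood contains a loose set. We use that $|\delta(S)|\ge|S|+1$ for every nonempty stable set $S$ of $H$, because $H$ is reduced.

Let $C$ be a component of $H$ containing a vertex with $q$-value $2$. Let $D$ be the set of loose vertices of $C$.

*Case 1: $D\ne\emptyset$.* Suppose for contradiction that every vertex $v$ with a neighbor in $D$ has $q_v=1$. Take such a $v$ and a minimizer $y$ for $q_v$, with $P,S,Z$ as above. Then $|P|=|S|+1$, and $\operatorname{def}(H[Z])\le d-1$ by Lemma 7.

Let $u$ be any neighbor of $v$, so that $u\in P$. By Hall's theorem, there is a perfect matching between $S$ and $P\setminus\{u\}$. Add to it a maximum matching of $H[Z]$. The result misses $u$ and misses at most $d$ vertices in all. Hence $u\in D$.

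So every walk of length two that starts in $D$ ends in $D$. The component $C$ is not bipartite, since a bipartition would give a nonzero $y'$ with both $y'$ and $-y'$ in $Y(H)$. Any two vertices of $C$ are therefore joined by a walk of even length, and $D=C$. But then all vertices of $C$ have $q$-value $1$, a contradiction.

*Case 2: $D=\emptyset$.* Then $C$ has a perfect matching $M$. Write $\bar u$ for the mate of $u$. We grow an alternating tree as in Edmonds [7]. Start from any vertex $v_0$ of $C$ and call it even. While an even vertex has a neighbor $u\ne\bar v_0$ outside the tree, attach $u$ to it as an odd child, and attach $\bar u$ to $u$ as an even child.

Let $S$ be the final set of even vertices. There are $|S|-1$ odd vertices. If $S$ were stable, each of its neighbors would be odd or equal to $\bar v_0$, giving $|\delta(S)|\le|S|$. So two even vertices are adjacent.

This edge closes an odd cycle $Q$ with the tree. Let $v$ be the vertex of $Q$ nearest to the root. It is even, and $M$ contains a perfect matching of the path $Q-v$. In particular $\bar v\notin Q$.

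Let $U$ consist of $\bar v$ and the two ends of the path $Q-v$. The interior of this path has a perfect matching with one edge fewer than that of $Q-v$. Using it and discarding $v\bar v$ shows that $\nu(H-U)\ge\nu(H)-2$. As $|U|=3$, the set $U$ is loose, and it consists of neighbors of $v$.

It remains to exclude $q_v=1$. In that case a minimizer $y$ for $q_v$ is supported in $C$, so $H[Z]$ contains all other components of $H$. Since $C$ has a perfect matching, this gives $\operatorname{def}(H[Z])\ge d$. Lemma 7 gives $\operatorname{def}(H[Z])\le d-1$, a contradiction. ∎

*Proof of Theorem 3.* For a node $N$ with $g=g(N)$ and $d=d(N)$, define
$$\Phi(N)=3^{g/2}\big(2/\sqrt3\big)^{d}=2^g\big(2/\sqrt3\big)^{d-g}.$$
We show by induction on $g$ that $\ell(N)\le\Phi(N)$ whenever $g\ge0$. If $g\le d$, this follows from (4).

Both $g$ and $d$ have the parity of the number of kernel vertices. So we may assume $g\ge d+2$, and then $\Phi(N)\ge3$. By Lemma 5, the chosen vertex $v$ has $q_v\ge2$. By (6),
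$$\Phi(N_{v,1})\le\tfrac23\,\Phi(N),\qquad\Phi(N_{v,0})\le\big(\tfrac23\big)^{q_v}\Phi(N).\tag{7}$$
The induction hypothesis applies to $N_{v,1}$, and it applies to $N_{v,0}$ if $q_v\le g$.

If $q_v>g$, then $\ell(N_{v,0})=1\le\frac13\Phi(N)$. If $3\le q_v\le g$, then $\ell(N_{v,0})\le\frac8{27}\Phi(N)$. In both cases $\ell(N)\le\Phi(N)$.

If $q_v=2$, then Lemma 8, (6) and the tie-breaking rule give $d(N_{v,0})+d(N_{v,1})\le2d+1$. So one of the inequalities in (6) is strict, and by parity its slack is at least $2$. The corresponding bound in (7) improves by a factor $\frac34$. Hence
$$\ell(N)\le\max\big\{\tfrac12+\tfrac49,\ \tfrac23+\tfrac13\big\}\,\Phi(N)=\Phi(N).$$

At the root, $g=h+k$, and $d\le h-k$ by Lemma 6. So $\ell(\mathcal T_S)\le2^{h-k}3^k$. ∎

## 4 The extremal instances

### 4.1 Proof of Proposition 2

An optimal solution sets exactly one vertex of each clique to $0$. If a node $N$ contains no optimal solution, let $\pi(N)=0$. Otherwise let $\pi(N)=\prod_i\pi_i$, defined as follows. If clique $i$ has a vertex fixed to $0$, then $\pi_i=1$. If not, $\pi_i=\max\{1,u_i-1\}$, where $u_i$ is its number of unfixed vertices. At the root, $\pi=\prod_i(t_i-1)$.

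Suppose that $\pi(N)>0$ and the tree branches on an unfixed vertex $v$ of clique $i$. If $\pi_i=1$, some child contains an optimal solution and has the same value of $\pi$. If $\pi_i\ge2$, both children contain optimal solutions, and their $i$-th factors are $1$ and $\pi_i-1$. So in all cases
$$\pi(N)\le\pi(N_{v,0})+\pi(N_{v,1}).$$

If $\pi(N)\ge2$, some clique has no vertex fixed to $0$ and has $u_i\ge3$. Take an optimal solution in $N$ and set these $u_i$ vertices to $\frac12$. Their cost falls from $u_i-1$ to $u_i/2$, so $z(N)<\mathrm{OPT}$.

Thus each node counted by $\ell(\mathcal T)$ has $\pi\le1$, while the sum of $\pi$ over these nodes is at least $\prod_i(t_i-1)$. ∎

### 4.2 Proof of Proposition 3

For $h=0$, take a single edge. For the other cases, let $G_{k,j}$ consist of $j$ isolated triangles and a chain of $k$ blocks. Block $i$ has vertices $1_i,\dots,8_i$. Its edges form the triangles $\{1_i,2_i,3_i\}$ and $\{6_i,7_i,8_i\}$ and the path $3_i,4_i,5_i,6_i$. For $i<k$, an edge joins $8_i$ to $4_{i+1}$. The maximum degree is at most three.

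**The parameters.** Partition the vertices into the triangles and the pairs $\{4_i,5_i\}$, and let $y\in Y(G_{k,j})$. Each part contributes at least $0$ to $f(y)$. A triangle on which $y$ is nonzero contributes at least $1$. If $y$ is nonzero on a pair that contributes $0$, then one vertex of the pair has entry $-1$, which forces an entry $1$ in a triangle. So $G_{k,j}$ is reduced, and $\mathrm{LP}=4k+\frac32j$.

A stable set has at most one vertex in each part. The vertices $1_i,5_i,7_i$, together with one vertex of each isolated triangle, attain this. Hence $\mathrm{OPT}=5k+2j$. Each block has a perfect matching, so $\nu=4k+j$. The graph $G_{k,h-k}$ therefore has parameters $h$ and $k$.

**The branchings.** Say that a node has *type* $(k,j)$ if its kernel is isomorphic to $G_{k,j}$ and its $g$-value is $2k+j$. The root has type $(k,h-k)$. At a node of any type, every kernel vertex $u$ has $p_u=1$ and $q_u\le\deg(u)-1\le2$.

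Let $v=8_1$ if $k\ge2$, and $v=6_1$ if $k=1$. Suppose $y_v=-1$. Then the triangle of $v$ contributes $1$ to $f(y)$. The third neighbor of $v$, which is $4_2$ or $5_1$ respectively, has entry $1$. Either its pair contributes at least $1$, or its partner has entry $-1$ and forces an entry $1$ in a second triangle. So $q_v=2$, and strong-branching may choose $v$.

The table gives a minimizer $y[S]$ for each child. Each zero set induces a reduced graph, so by Lemma 2 it is the kernel of that child.

| Case | Child | $S$ | $f(y[S])$ | Type of child |
|---|---|---|---|---|
| $k\ge1$ | $N_{v,1}$ | $\{5_1,7_1\}$ | $1$ | $(k-1,\,j+1)$ |
| $k\ge2$ | $N_{v,0}$ | $\{5_1,8_1,5_2,7_2\}$ | $2$ | $(k-2,\,j+2)$ |
| $k=1$ | $N_{v,0}$ | $\{1_1,4_1,6_1\}$ | $2$ | $(0,\,j)$ |

At a node of type $(0,j)$ with $j\ge1$, both children have type $(0,j-1)$.

**The count.** Let $L(k,j)$ be the value of $\ell$ at a node of type $(k,j)$ under these choices. Then $L(0,j)=2^j$ and $L(1,j)=3\cdot2^j$. For $k\ge2$,
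$$L(k,j)=L(k-1,j+1)+L(k-2,j+2).$$
By induction, $L(k,j)=2^{k+j-1}F_{k+3}$. Taking $j=h-k$ proves the proposition. ∎
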